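# A short proof for the sequential stochastic assignment problem with ordered martingale success rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baharian, Khatibi and Jacobson showed that a threshold policy solves the finite-horizon sequential stochastic assignment problem when the success rates form a martingale, keep a fixed order, and are independent of the task values. The task values are integrable and may have any joint distribution. We give a short proof that uses no optimality equation. Each task value is replaced by a surrogate which has the same conditional mean and whose final rank is known on arrival. This changes the expected reward of no policy, and the threshold policy sorts the surrogates on almost every sample path.

*Keywords:* Sequential stochastic assignment; threshold policy; martingale; rearrangement inequality

2020 Mathematics Subject Classification: Primary 60G40; Secondary 60G42, 90C40

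## 1. Introduction

In the sequential stochastic assignment problem (SSAP) of Derman *et al.* [4], $n$ tasks with independent and identically distributed (i.i.d.) integrable values arrive one at a time. Each must be given on arrival to one of $n$ workers, and each worker is used once. A worker with success rate $p$ earns $px$ on a task of value $x$. To maximize the expected total reward, the first task should go to the worker with the $i$th smallest rate when its value lies between $a_{i-1,n}$ and $a_{i,n}$. Here $a_{0,n}=-\infty$, $a_{n,n}=+\infty$, and

$$a_{i,n+1}=\mathbb E[(X\vee a_{i-1,n})\wedge a_{i,n}],\qquad 1\le i\le n, \tag{1}$$

where $X$ is a generic task value, and $\vee$ and $\wedge$ denote maximum and minimum.

Kennedy [6] extended this result to dependent task values, and the recursion (2) below is his (see also [10, Section II]). Khatibi *et al.* [7] considered success rates that are random but constant in time. Baharian *et al.* [1] let the rates change at each arrival. Their most general threshold theorem for distinct workers, [1, Theorem 3], allows dependent tasks and martingale rates that keep a fixed order and are independent of the tasks. It contains their Theorem 2, the i.i.d. case.

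The proofs in [1] and [4] use dynamic programming. At each stage they evaluate the optimal continuation for every set of workers that might remain, and then maximize over the current choice by Hardy's rearrangement inequality. In this paper we prove [1, Theorem 3] without solving any continuation problem.

The idea is visible when $n=2$. Replace the task values $X_1,X_2$ by

$$Y_1=X_2+X_1-\mathbb E[X_2\mid X_1],\qquad Y_2=X_2.$$

Each $Y_t$ has conditional mean $X_t$ when task $t$ is assigned, so expected rewards are unchanged. But the sign of $Y_1-Y_2$ is known at time 1. The decision maker can therefore always give the larger surrogate to the better worker, and hindsight could do no better. For general $n$, we build each surrogate as a weighted average of two neighbours in a sorted list. This construction involves neither the success rates nor a competing policy. Optimality then follows from a single application of the rearrangement inequality.

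The device of modifying rewards so that one policy becomes optimal on every path is well established. It underlies Weber's proof of the Gittins index theorem [11] and the treatment of Pandora's problem by Kleinberg *et al.* [8]. It also appears in the martingale duals for optimal stopping [3], multiple stopping [9], and general dynamic programs [2], where the optimal correction is built from the value function. To our knowledge, the surrogate construction given here is new. The theorem and its breakpoints are not.

In Section 2 we state the model, prove the theorem, and deduce several other results of [1]. Section 3 contains concluding comments.

## 2. Model description

### 2.1. Ordered martingale success rates

Let $(\mathcal F_t)_{t=1}^n$ and $(\mathcal H_t)_{t=1}^n$ be filtrations describing what is known about the tasks and the workers, respectively. Let $\mathcal F_0$ be trivial, and put $\mathcal G_t=\mathcal F_t\vee\mathcal H_t$. Relations between random variables hold almost surely. We make three assumptions.

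I. The task values $X_1,\dots,X_n$ are integrable and adapted to $(\mathcal F_t)$.

II. The vector $P_t=(p_t(1),\dots,p_t(n))$ of success rates is an $(\mathcal H_t)$-martingale, and $p_t(1)\le\dots\le p_t(n)$ for every $t$.

III. The $\sigma$-fields $\mathcal F_n$ and $\mathcal H_n$ are independent.

With the natural filtrations this is model I.3 of [1], the workers being labelled in the order revealed by $P_1$. Assumption III and the joint form of the martingale property are used in the proofs in [1], although they are not listed in the theorem statements there.

A *policy* is a random permutation $\pi$ of $\{1,\dots,n\}$ such that $\pi(t)$, the worker given task $t$, is $\mathcal G_t$-measurable. Randomized policies are covered by including an independent random seed in $\mathcal H_1$. The total reward is

$$R(\pi)=\sum_{t=1}^n p_t(\pi(t))X_t .$$

For $1\le t\le n+1$, set $A_{0,t}=-\infty$ and $A_{n-t+2,t}=+\infty$. For $t=n,\dots,1$ and $1\le m\le n-t+1$, define

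$$\tilde A_{m,t}=(X_t\vee A_{m-1,t+1})\wedge A_{m,t+1},\qquad A_{m,t}=\mathbb E[\tilde A_{m,t}\mid\mathcal F_{t-1}]. \tag{2}$$

Choose any $\mathcal F_t$-measurable index $J_t\in\{1,\dots,n-t+1\}$ with

$$A_{J_t-1,t+1}\le X_t\le A_{J_t,t+1}, \tag{3}$$

for instance the least $j$ with $X_t\le A_{j,t+1}$. The *threshold policy* $\pi^*$ gives task $t$ to the available worker with the $J_t$th smallest label.

We use two elementary facts. The first is the rearrangement inequality [5, Chapter X]: a sum of products pairing two lists of real numbers is largest when both lists are in increasing order. Indeed, exchanging an inverted pair changes the sum by a product of two nonnegative differences. The second is that, if $U$ and $V$ are integrable and measurable with respect to $\mathcal H_n$ and $\mathcal F_n$, respectively, then $UV$ is integrable and

$$\mathbb E[UV\mid\mathcal G_t]=\mathbb E[U\mid\mathcal H_t]\,\mathbb E[V\mid\mathcal F_t]. \tag{4}$$

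This follows from assumption III by integrating both sides over $H\cap F$, where $H\in\mathcal H_t$ and $F\in\mathcal F_t$.

**Theorem 1** ([1, Theorem 3])**.** *Under assumptions I–III, every policy $\pi$ satisfies*

$$\mathbb E[R(\pi)\mid\mathcal G_1]\le\sum_{i=1}^n p_1(i)\tilde A_{i,1},$$

*with equality for the threshold policy $\pi^*$.*

*Proof.* We first construct integrable, $\mathcal F_n$-measurable *surrogates* $Y_n,\dots,Y_1$. Writing $Z_{1,t}\le\dots\le Z_{n-t+1,t}$ for the sorted list of $Y_t,\dots,Y_n$, we require that

$$\text{(a) }\ \mathbb E[Y_t\mid\mathcal F_t]=X_t,\qquad \text{(b) }\ Y_t=Z_{J_t,t},\qquad \text{(c) }\ \mathbb E[Z_{m,t}\mid\mathcal F_t]=\tilde A_{m,t}\ \text{ for all } m.$$

Suppose that the $k=n-t$ surrogates after time $t$ have been constructed, and let $z_1\le\dots\le z_k$ be their sorted list, which is empty if $t=n$. Add the endpoints $z_{k+1}=-z_0=|X_t|+\sum_{s>t}|Y_s|$, and put $b_m=\mathbb E[z_m\mid\mathcal F_t]$. Then $b_m$ is nondecreasing in $m$ and $b_0\le X_t\le b_{k+1}$. By (c) at time $t+1$, we have $b_m=A_{m,t+1}$ for $1\le m\le k$. Hence, with $J=J_t$, (3) gives

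$$X_t=(1-\theta)b_{J-1}+\theta b_J$$

for some $\mathcal F_t$-measurable $\theta\in[0,1]$ (take $\theta=0$ if $b_{J-1}=b_J$). Using the same weights, define

$$Y_t=(1-\theta)z_{J-1}+\theta z_J .$$

Then $|Y_t|\le z_{k+1}$ is integrable, and (a) holds because $J$ and $\theta$ are $\mathcal F_t$-measurable. Since $z_{J-1}\le Y_t\le z_J$, the new sorted list is $(z_1,\dots,z_{J-1},Y_t,z_J,\dots,z_k)$, which gives (b). Its conditional mean given $\mathcal F_t$ is $(b_1,\dots,b_{J-1},X_t,b_J,\dots,b_k)$. By (2) and (3), the $m$th entry of this list is $\tilde A_{m,t}$, which gives (c).

Now let $\pi$ be any policy. By (4), (a), and the martingale property, $\mathbb E[p_n(i)Y_t\mid\mathcal G_t]=p_t(i)X_t$. Multiply by the $\mathcal G_t$-measurable indicator of $\{\pi(t)=i\}$, sum over $i$ and $t$, and condition on $\mathcal G_1$. This gives the first equality in

$$\mathbb E[R(\pi)\mid\mathcal G_1]=\mathbb E\Big[\sum_{t=1}^n p_n(\pi(t))Y_t\Bigm|\mathcal G_1\Big]\le\mathbb E\Big[\sum_{i=1}^n p_n(i)Z_{i,1}\Bigm|\mathcal G_1\Big]=\sum_{i=1}^n p_1(i)\tilde A_{i,1}. \tag{5}$$

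The inequality is the rearrangement inequality, and the last equality follows from (4), (c), and the martingale property.

By (b), at each time $t$ the policy $\pi^*$ pairs off the entries in the same position $J_t$ of two sorted lists: the remaining surrogates and the available workers. Worker $i$ therefore receives the surrogate $Z_{i,1}$, and equality holds in (5). □

**Remark 1.** Discarding the first $r-1$ periods and any $r-1$ workers preserves assumptions I–III and leaves the later breakpoints unchanged. Thus Theorem 1 also shows that the threshold decisions are optimal from time $r$ onward, whatever assignments were made earlier. Moreover, $\pi^*$ uses only the order of the workers, so it remains optimal when only this order is observed, as in [1, Remark 1].

Model I.2 of [1] is the following special case.

**Corollary 1** ([1, Theorem 2])**.** *Suppose, in addition to I–III, that the task values are i.i.d. and generate $(\mathcal F_t)$. Then the optimal policy $\pi^*$ uses the breakpoints $a_{m,n-t+1}$ at time $t$, and its expected reward is $\sum_{i=1}^n a_{i,n+1}\mathbb E[p_1(i)]$.*

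*Proof.* As $X_t$ is independent of $\mathcal F_{t-1}$, recursion (2) reduces to (1), with $A_{m,t}=a_{m,n-t+2}$. Take expectations in Theorem 1 and use assumption III. □

### 2.2. Other models

Models II and III.1 of [1] amount to choosing which tasks to accept, and so are also covered by Theorem 1. Let $W_1,\dots,W_n$ be integrable and adapted, with $W_t$ independent of $\mathcal F_{t-1}$. Let $V_t^{(l)}$ be the largest expected sum obtainable by sequentially accepting exactly $l$ of $W_t,\dots,W_n$. Clearly $V_t^{(0)}=0$ and $V_t^{(n-t+1)}=\sum_{s\ge t}\mathbb E[W_s]$.

**Corollary 2.** *In this setting, let $1\le l\le n-t$ and $y=V_{t+1}^{(l)}-V_{t+1}^{(l-1)}$. With $l$ acceptances left at time $t$, it is optimal to accept if and only if $W_t\ge y$, and*

$$V_t^{(l)}=V_{t+1}^{(l-1)}+\mathbb E[W_t\vee y].$$

*Proof.* Apply Theorem 1 and Remark 1 with task values $W_t$ and constant rates 0 and 1. The breakpoints are deterministic, and $V_t^{(l)}$ is the sum of the $l$ largest finite $A_{m,t}$. Hence $y$ is the $l$th largest finite $A_{m,t+1}$. Taking $J_t$ as large as (3) allows, $\pi^*$ accepts exactly when $W_t\ge y$. Finally, the $l$ largest $\tilde A_{m,t}$ sum to $V_{t+1}^{(l-1)}+(W_t\vee y)$, and we take expectations. □

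Let $q_t$ be the common rate of the nonzero workers at time $t$ in model II, and suppose that the pairs $(q_t,X_t)$ are independent over time with integrable products. Taking $W_t=q_tX_t$ gives [1, Theorem 4] when $q_t>0$ is deterministic, and [1, Corollary 1] when it is random.

In model III.1 there are two workers, with rates $\alpha_t$ and $\beta_t$. Suppose that the triples $(\alpha_t,\beta_t,X_t)$ are i.i.d., with $\alpha_tX_t$ and $\beta_tX_t$ integrable. The reward is $\alpha_1X_1+\alpha_2X_2$ plus one selected value of $W_t=(\beta_t-\alpha_t)X_t$. The case $n=2$, $l=1$ therefore gives [1, Theorem 5].

**Remark 2.** The two remaining theorems of [1] concern workers with no fixed order. We do not treat the three-worker computation in [1, Theorem 6]. The exchangeable model of [1, Theorem 1] has a direct solution when the task values are nonnegative. Replace assumption II by the condition that $P_t$ is integrable, adapted to $(\mathcal H_t)$, and exchangeable given $\mathcal H_{t-1}$, where $\mathcal H_0$ is trivial. The set $S_t$ of available workers is determined before time $t$ and has size $n-t+1$. Conditioning on $\mathcal F_n\vee\mathcal H_{t-1}$ gives

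$$\mathbb E[p_t(\pi(t))X_t]\le\mathbb E\Big[X_t\max_{i\in S_t}p_t(i)\Big]=\mathbb E[X_t]\,\mathbb E\Big[\max_{i\le n-t+1}p_t(i)\Big].$$

Always choosing the best available worker attains this bound for every $t$.

## 3. Conclusion

Under assumptions I–III, every policy for the SSAP has the same expected reward as in a surrogate problem where hindsight is of no use. Optimality of the threshold policy is then the rearrangement inequality for two lists of numbers. The only recursion in the proof constructs the surrogates, and it depends on the tasks alone. It also explains the breakpoints: by (c), $A_{m,t}$ is the conditional mean, given $\mathcal F_{t-1}$, of the $m$th smallest remaining surrogate.

Independence of tasks and rates enters the proof only through (4). The fixed order enters only when the labels are used to sort the terminal rates. It would be of interest to find similar surrogates when the rates react to the observed tasks, or when their order may change.
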